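# SHARP CONVERGENCE RADII FOR TWO FIXED POINT ALGORITHMS ON PROX-REGULAR SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far convexity of the domain can be relaxed in the implicit and explicit algorithms of Li, Yao, Liou and Kang. Let $T$ be a nonexpansive self-mapping of an $r$-prox-regular subset $C$ of a Hilbert space, and put $R(z)^2=r^2+(r-\operatorname{dist}(z,C))_+^2$. Suppose that some fixed point $p$ satisfies $\|p\|<R(0)$. Then the implicit algorithm has a unique solution at distance less than $\sqrt2\,r$ from $p$, and this solution converges strongly to the minimum-norm fixed point. Under the original parameter conditions, so does the explicit algorithm, run with any nonexpansive extension of $T$, if $\|x_0-p\|<R(x_0)$. Examples show that neither radius can be increased. In one of them $\|p\|=R(0)$, and strong convergence fails for all admissible parameters, from starting points arbitrarily close to the only fixed point.

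2020 *Mathematics Subject Classification.* 47H09, 47J26, 49J52.

*Key words and phrases.* Nonexpansive mapping, prox-regular set, minimum-norm fixed point, strong convergence, counterexample.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty and closed, and $T:C\to C$ is nonexpansive, that is,
$$\|Tx-Ty\|\le\|x-y\|,\quad\forall x,y\in C.$$
We write $Fix(T)=\{x\in C:Tx=x\}$ and $d(z)=\operatorname{dist}(z,C)$. The nearest point of $C$ to $z$, when there is exactly one, is denoted by $P_Cz$.

For convex $C$, Mann's iteration may converge only weakly [6]. Strong convergence is obtained by pulling the iterates towards an anchor [3], [9], [18]. Li, Yao, Liou and Kang [12] used the origin as the anchor, even when $0\notin C$, and returned to $C$ by projecting. Their algorithms are
$$x_t=P_C[t\beta x_t+(1-t)Tx_t],\quad t\in(0,1),\tag{1.1}$$
and
$$x_{n+1}=(1-\lambda)x_n+\lambda P_C[\alpha_n\beta_nx_n+(1-\alpha_n)Tx_n],\quad n\ge0,\tag{1.2}$$
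where $\beta,\lambda\in(0,1)$ and $\alpha_n,\beta_n\in[0,1]$. For convex $C$ with $Fix(T)\ne\emptyset$, they proved strong convergence of (1.1) as $t\to0$, and of (1.2) when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$.

Because they contain the projection, these algorithms also make sense on nonconvex sets. The iterates of (1.2) may then leave $C$, so we either extend $T$ nonexpansively to $H$ or replace $Tx_n$ by $TP_Cx_n$. The proofs in [12] do not survive, since $P_C$ is no longer nonexpansive and $C$ need not be weakly closed. Applying the convex theory to the extension does not help, since the fixed point it produces may lie outside $C$.

Three lines of earlier work are close to this question. Goebel and Schöneberg [8] proved existence of fixed points on certain nonconvex sets by projecting a fixed point of an extension, and we use their observation. Local convergence of nonconvex fixed point iterations in Euclidean spaces is known under error bound assumptions (see, e.g., [10], [13]). Finally, compact sets of positive reach have curvature bounded above in their intrinsic metric [14], and Piątek [16] proved convergence of the geodesic Halpern iteration on convex subsets of complete CAT($\kappa$) spaces of diameter less than $\pi/(2\sqrt\kappa)$; see also [11]. That iteration requires the geodesics of $C$ and an anchor in $C$, and its convergence does not give that of (1.1) or (1.2). The cosine estimates of that theory did, however, suggest the function $c$ used below.

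This paper finds the exact radii within which (1.1) and (1.2) converge on $r$-prox-regular sets. No compactness or error bound is assumed. Put
$$R(z)=\sqrt{r^2+(r-d(z))_+^2},\qquad s_+=\max\{s,0\}.$$
Theorems 3.1 and 3.2 give strong convergence when a fixed point $p$ satisfies $\|p\|<R(0)$, provided that $\|x_t-p\|<\sqrt2\,r$ in (1.1) and $\|x_0-p\|<R(x_0)$ in (1.2). We then show that this is as far as one can go.

- For every possible pair of values $d(0)$ and $\|p\|$ with $\|p\|\ge R(0)$, there is an infinite-dimensional example in which (1.2) fails to converge strongly from points arbitrarily close to $p$. One mapping serves for all admissible parameters with $\alpha_n<1$ (Theorem 3.3).
- For every value of $d(x_0)$ in $[0,r)$, the radius $R(x_0)$ cannot be increased, even for a rotation of $\mathbb R^3$ with $p=0$ (Theorem 3.4).
- A closed set for which (1.2) always finds a minimum-norm fixed point when $\|p\|<r$, $x_0\in C$ and $\|x_0-p\|<\sqrt2\,r$, wherever the origin is placed, must be $r$-prox-regular (Corollary 3.5).

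Closed convex sets are $r$-prox-regular for every $r$, so the theorems of [12] correspond to $r=\infty$.

## 2. Preliminaries

Let $r>0$. The set $C$ is called *$r$-prox-regular* if, whenever $y$ is a nearest point of $C$ to some $z\in H$,
$$\langle z-y,x-y\rangle\le\frac{\|z-y\|}{2r}\|x-y\|^2,\quad\forall x\in C.\tag{2.1}$$
For example, every sphere of radius at least $r$ is $r$-prox-regular. If $z\neq y$ and $\nu=(z-y)/\|z-y\|$, then expanding $\|y+s\nu-x\|^2$ and using (2.1) gives
$$d(y+s\nu)=s,\quad 0\le s\le r.\tag{2.2}$$

We quote two standard results.

**Lemma 2.1** ([4], [17, Theorem 4.1], [5, Theorem 4.8]). *If $C$ is $r$-prox-regular, then every $z$ with $d(z)<r$ has exactly one nearest point in $C$. For closed subsets of $\mathbb R^n$ the converse also holds.*

**Lemma 2.2** (see [7]). *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. If $T:H\to H$ is nonexpansive, then $\{v\in H:Tv=v\}$ is closed and convex, and it contains the weak limit of every weakly convergent sequence $\{v_k\}$ with $v_k-Tv_k\to0$.*

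From now on $T$ also denotes an arbitrary nonexpansive extension to $H$. The symbol $Fix(T)$ continues to mean the fixed points *in $C$*.

Both algorithms commute with dilations. In Lemmas 2.3–2.5 we therefore assume that $C$ is $1$-prox-regular. Define
$$g(z)=1-(1-d(z))_+^2,\qquad c(z,v)=1-\tfrac12\big(\|z-v\|^2+g(z)+g(v)\big).$$
The function $g$ is nonnegative and Lipschitz, and it vanishes on $C$. The function $c$ is symmetric, $c(z,v)\le1-\frac12\|z-v\|^2$, and
$$2c(z,p)=R(z)^2-\|z-p\|^2,\quad\forall z\in H,\ p\in C.\tag{2.3}$$
If $C$ is a unit sphere and $z,v\in C$, then $c(z,v)$ is the cosine of their angular distance.

The next lemma is a form of the semiconvexity of the distance to a prox-regular set. Its proof uses a device of Asplund [1].

**Lemma 2.3.** *The function $\|\cdot\|^2+g$ is convex on $H$. Equivalently, for $x,y\in H$ and $s\in[0,1]$,*
$$g((1-s)x+sy)\le(1-s)g(x)+sg(y)+s(1-s)\|x-y\|^2.\tag{2.4}$$

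*Proof.* Let $A=\{(w,s)\in H\times\mathbb R:d(w)^2+s^2\ge1\}$. We claim that
$$(1-d(z))_+^2=\min_{(w,s)\in A}\big(\|z-w\|^2+s^2\big).$$
For $(w,s)\in A$, the triangle inequality gives
$$1\le\sqrt{d(w)^2+s^2}\le d(z)+\sqrt{\|z-w\|^2+s^2}.$$
This proves one inequality. Equality is attained at $(z,0)$ if $d(z)\ge1$, and at $(z,1)$ if $d(z)=0$. If $0<d(z)<1$, it is attained at $(P_Cz+\nu,0)$, which lies in $A$ by (2.2). Hence
$$\|z\|^2+g(z)=\max_{(w,s)\in A}\big(1+2\langle z,w\rangle-\|w\|^2-s^2\big),$$
which is a supremum of affine functions. □

**Lemma 2.4.** *Let $z,v\in H$.*

(a) *The function $c(\cdot,v)$ is concave, and Lipschitz on bounded sets.*

(b) *We have $d(Tz)\le d(z)$, and $c(Tz,p)\ge c(z,p)$ for all $p\in Fix(T)$.*

(c) *If $c(z,v)>0$, then $d(z)<1$.*

(d) *If $d(z)<1$ and $x$ lies on the segment $[P_Cz,z]$, then*
$$(1-d(x))\,c(z,v)\le(1-d(z))\,c(x,v).$$
*In particular, $c(z,v)\le(1-d(z))\,c(P_Cz,v)$.*

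*Proof.* Part (a) follows from Lemma 2.3. Part (b) follows from nonexpansiveness and $T(C)\subset C$.

If $d(z)\ge1$, then $\|z-v\|\ge(1-d(v))_+$. Hence $2c(z,v)=(1-d(v))_+^2-\|z-v\|^2\le0$, which proves (c).

For (d) we may assume that $d(z)>0$. Write $z=y+d(z)\nu$ with $y=P_Cz$. By (2.2), $g(y+s\nu)=2s-s^2$ for $s\in[0,1]$, so $c(\cdot,v)$ is affine on $[y,y+\nu]$. Now
$$z=\theta x+(1-\theta)(y+\nu),\qquad\theta=\frac{1-d(z)}{1-d(x)}\in(0,1],$$
and $c(y+\nu,v)\le0$ by (c). Therefore $c(z,v)\le\theta c(x,v)$. □

Weak cluster points of approximate fixed points may lie outside $C$. The following inequality lets us work without them.

**Lemma 2.5.** *Suppose that $c(0,p)>0$ for some $p\in Fix(T)$. Then $Fix(T)$ has a unique element $x^*$ of minimum norm, and $\sigma:=c(0,x^*)\ge c(0,p)$. Every bounded sequence $\{v_k\}\subset H$ with $v_k-Tv_k\to0$ satisfies*
$$\limsup_{k\to\infty}\big[c(0,v_k)-\sigma\,c(x^*,v_k)\big]\le0.\tag{2.5}$$

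*Proof.* Let $\widehat F=\{v\in H:Tv=v\}$. The function $c(0,\cdot)$ is concave and continuous, and it tends to $-\infty$ at infinity. So it attains its maximum $\sigma$ over the closed convex set $\widehat F$ at some point $x^*$, and $c(0,p)\le\sigma\le1$.

Let $v\in\widehat F$ with $d(v)<1$. As in [8], the relations $TP_Cv\in C$ and $\|TP_Cv-v\|\le\|P_Cv-v\|$ imply that $P_Cv\in Fix(T)$. Lemma 2.4(d) then gives
$$c(0,v)\le(1-d(v))\,\sigma.\tag{2.6}$$
By Lemma 2.4(c) we may take $v=x^*$, which yields $d(x^*)=0$. Thus $x^*\in Fix(T)$. On $C$, the value $c(0,x)$ is a strictly decreasing function of $\|x\|$, so $x^*$ has minimum norm in $Fix(T)$.

Next put $\phi=c(0,\cdot)-\sigma c(x^*,\cdot)$. This is the sum of $(1-\sigma)c(x^*,\cdot)$ and the affine function $c(0,\cdot)-c(x^*,\cdot)$. Hence $\phi$ is concave and continuous, and $\phi(x^*)=0$. Since $g\le2d$, (2.6) implies
$$\phi(v)\le\tfrac\sigma2\|v-x^*\|^2\quad\text{for }v\in\widehat F\text{ with }d(v)<1.$$
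For arbitrary $v\in\widehat F$ and small $s>0$, it follows that
$$s\phi(v)\le\phi(x^*+s(v-x^*))\le\tfrac\sigma2s^2\|v-x^*\|^2.$$
Dividing by $s$ and letting $s\to0$, we obtain $\phi\le0$ on $\widehat F$.

If $q\in Fix(T)$ and $\|q\|=\|x^*\|$, then $\phi(q)=\frac\sigma2\|q-x^*\|^2$, so $q=x^*$. Finally, $\phi$ is weakly upper semicontinuous, and Lemma 2.2 gives (2.5). □

Our main example needs a nonexpansive mapping that preserves spheres and whose Mann iterates stay away from its fixed point for *all* step sizes. Let $G_s(\tau)=(2\pi s)^{-1/2}e^{-\tau^2/(2s)}$, and let $e_s=\sqrt{G_s}$, a unit vector of $L^2(\mathbb R)$. Define
$$Sf=\sqrt{G_1*f^2},\quad f\in L^2(\mathbb R).$$
Nonexpansiveness of $S$ is essentially the familiar contraction of the Hellinger distance under a Markov kernel. The idea of making an orbit follow a curve of unit vectors ever more slowly is also known. See Bauschke and Tung [2], who combine translated Gaussians with an extension theorem, and the earlier example of Genel and Lindenstrauss [6].

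**Lemma 2.6.** *The mapping $S$ is nonexpansive, norm-preserving and positively homogeneous. It preserves order on nonnegative functions, and its only fixed point is $0$. If $\{\mu_n\}\subset[0,1]$ is arbitrary and*
$$\xi_0=e_1,\qquad\xi_{n+1}=(1-\mu_n)\xi_n+\mu_nS\xi_n,$$
*then $\xi_n\ge0$ and $\|\xi_n\|\ge\frac12$ for all $n$.*

*Proof.* Fubini's theorem gives $\|Sf\|=\|f\|$. Minkowski's inequality gives $|Sf_1-Sf_2|\le S(f_1-f_2)$ pointwise, so $S$ is nonexpansive. Homogeneity, monotonicity and $\xi_n\ge0$ are clear. If $Sf=f$, then $G_1*f^2=f^2$, and taking Fourier transforms gives $f=0$.

We have $Se_s=e_{s+1}$. The curve $s\mapsto e_s$ is of class $C^2$ in $L^2(\mathbb R)$, and with $Z=\tau/\sqrt s$,
$$\partial_s^2e_s=\frac{Z^4-10Z^2+5}{16s^2}\,e_s.$$
For a standard normal variable $Z$, the mean of $(Z^4-10Z^2+5)^2$ is $105-300+330-100+25=60$. Hence $\|\partial_s^2e_s\|\le1/(2s^2)$. For $s\ge1$ and $\mu\in[0,1]$, the error bound for linear interpolation gives
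$$\|(1-\mu)e_s+\mu Se_s-e_{s+\mu}\|\le\frac{\mu(1-\mu)}{4s^2}\le\frac12\Big(\frac1s-\frac1{s+\mu}\Big).$$
Set $s_0=1$ and $s_{n+1}=s_n+\mu_n$. Since $(1-\mu_n)I+\mu_nS$ is nonexpansive,
$$\|\xi_{n+1}-e_{s_{n+1}}\|\le\|\xi_n-e_{s_n}\|+\frac12\Big(\frac1{s_n}-\frac1{s_{n+1}}\Big).$$
Summing gives $\|\xi_n-e_{s_n}\|\le\frac12$, and so $\|\xi_n\|\ge\frac12$. □

## 3. Main results

We begin with the implicit algorithm. By a *solution* of (1.1) we mean a point $x\in C$ that is a nearest point of $C$ to $t\beta x+(1-t)Tx$.

**Theorem 3.1.** *Let $C$ be an $r$-prox-regular subset of a real Hilbert space, let $T:C\to C$ be nonexpansive, and let $\beta\in[0,1)$. Suppose that $\|p\|<R(0)$ for some $p\in Fix(T)$. Then, for each $t\in(0,1)$, equation (1.1) has exactly one solution $x_t$ with $\|x_t-p\|<\sqrt2\,r$. As $t\to0$, the net $\{x_t\}$ converges strongly to the unique minimum-norm element $x^*$ of $Fix(T)$.*

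*Proof.* Assume that $r=1$. By (2.3), $\kappa:=c(0,p)\in(0,1]$. Fix $t$ and set
$$\gamma=t(1-\beta),\qquad\eta=\gamma(1-\kappa),\qquad Ux=t\beta x+(1-t)Tx.$$
The mapping $U$ is $(1-\gamma)$-Lipschitz. Since $Ux$ is a convex combination of $0$, $x$ and $Tx$, Lemma 2.4(a),(b) gives
$$c(Ux,p)\ge\gamma\kappa+(1-\gamma)c(x,p),\quad\forall x\in H.\tag{3.1}$$

First, we replace $P_C$ by a mapping defined on all of $H$. For $z\in H$, let $Qz$ minimize
$$f_z(x)=\|x-z\|^2+\eta g(x),\quad x\in H.$$
By Lemma 2.3, $f_z-(1-\eta)\|\cdot\|^2$ is convex. Thus $Qz$ exists, is unique, and satisfies $f_z(x)\ge f_z(Qz)+(1-\eta)\|x-Qz\|^2$ for all $x$. Adding two such inequalities gives
$$(1-\eta)\|Qz-Qz'\|^2\le\langle Qz-Qz',z-z'\rangle.$$
So $Q$ is $(1-\eta)^{-1}$-Lipschitz. Since $\eta<\gamma$, the mapping $QU$ is a contraction of $H$.

To compute $Q$, write $e=d(x)$ and note that
$$f_z(x)\ge(e-d(z))^2+\eta\big(1-(1-e)_+^2\big).$$
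Equality holds for $x=z$, and for all $x\in[P_Cz,z]$ if $d(z)<1$. The right side is convex in $e\ge0$, with derivative $2[e-d(z)+\eta(1-e)_+]$. Therefore:

- if $d(z)\le\eta$, then $Qz=P_Cz$;
- if $\eta<d(z)<1$, then $Qz\in[P_Cz,z]\setminus C$ and $1-d(z)=(1-\eta)(1-d(Qz))$;
- if $d(z)\ge1$, then $Qz=z$.

Next, we prove existence and uniqueness. Let $x$ be the fixed point of $QU$, and let $z=Ux$. If $d(z)\ge1$, then $x=z$ and (3.1) gives $c(z,p)\ge\kappa$, contrary to Lemma 2.4(c). If $\eta<d(z)<1$, then Lemma 2.4(d) and (3.1) give
$$(1-\eta)c(x,p)\ge\gamma\kappa+(1-\gamma)c(x,p).$$
This means that $c(x,p)\ge1$, so $x=p$, contrary to $x\notin C$. Hence $d(z)\le\eta$, and $x$ solves (1.1).

By Lemma 2.4(d) and (3.1), any solution $x$ with $d(Ux)<1$ satisfies
$$(\gamma-d(Ux))\,c(x,p)\ge\gamma\kappa.\tag{3.2}$$
For the solution just found, (3.2) gives $c(x,p)>0$, that is, $\|x-p\|<\sqrt2$. Conversely, let $x$ be a solution with $c(x,p)>0$. Then $d(Ux)<1$ by (3.1) and Lemma 2.4(c). Since $c(x,p)\le1$, (3.2) gives $d(Ux)\le\eta$, so $x=QUx$. This proves uniqueness.

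Finally, we prove convergence. We have $\|Ux_t-x_t\|\le\gamma$ and
$$Ux_t-x_t=(1-t)(Tx_t-x_t)-\gamma x_t.$$
Since $\{x_t\}$ is bounded, it follows that $x_t-Tx_t\to0$ as $t\to0$. Nonexpansiveness gives $\langle Tx_t-x_t,x^*-x_t\rangle\ge0$, so by (2.1),
$$\gamma\langle x_t,x_t-x^*\rangle\le\langle Ux_t-x_t,x^*-x_t\rangle\le\tfrac\gamma2\|x_t-x^*\|^2.$$
Hence $\|x_t\|\le\|x^*\|$, that is, $c(0,x_t)\ge\sigma$. Now (2.5), applied along any sequence $t_k\to0$, gives $c(x^*,x_t)\to1$. Therefore $x_t\to x^*$. □

We turn to the explicit algorithm. Condition (ii) below follows from the conditions of [12].

**Theorem 3.2.** *Let $C$ be an $r$-prox-regular subset of a real Hilbert space $H$, and let $T:C\to C$ be nonexpansive, extended nonexpansively to $H$. Let $\lambda\in(0,1)$, $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $x_0\in H$. Assume that*

(i) $\lim_{n\to\infty}\alpha_n=0$;

(ii) $\sum_{n=0}^\infty\alpha_n(1-\beta_n)=\infty$;

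(iii) *some $p\in Fix(T)$ satisfies $\|p\|<R(0)$ and $\|x_0-p\|<R(x_0)$.*

*Then the sequence (1.2) is well defined and converges strongly to the unique minimum-norm element $x^*$ of $Fix(T)$. The same holds if $Tx_n$ is replaced by $TP_Cx_n$ in (1.2).*

*Proof.* Assume that $r=1$. Let $v_n$ stand for $Tx_n$ or $TP_Cx_n$, according to the version considered, and set
$$\gamma_n=\alpha_n(1-\beta_n),\qquad z_n=\alpha_n\beta_nx_n+(1-\alpha_n)v_n,\qquad y_n=P_Cz_n.$$

First, we find an invariant set. By (2.3), $\kappa:=\min\{c(0,p),c(x_0,p)\}>0$. Let
$$K=\{z\in H:c(z,p)\ge\kappa\}.$$
By Lemma 2.4, $K$ is bounded and convex, $d<1$ on $K$, and both $T$ and $P_C$ map $K$ into itself. Since $0,x_0\in K$, the points $x_n,v_n,z_n,y_n$ are all well defined and lie in $K$.

Next, we derive a descent inequality. For $m\in[0,1]$ put $W_m(z)=\|z-p\|^2+mg(z)$, and let $W=W_{1-\kappa}$. From (2.4),
$$W_m((1-s)x+sy)\le(1-s)W_m(x)+sW_m(y)-(1-m)s(1-s)\|x-y\|^2.\tag{3.3}$$
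Let $z\in K$, $y=P_Cz$ and $m=\frac12\|y-p\|^2$. Then $m=1-c(y,p)\le1-\kappa$. By (2.1),
$$\|z-p\|^2\ge d(z)^2+2m-2m\,d(z)\ge2m-mg(z).$$
Hence
$$W(y)=2m\le W_m(z)\le W(z).\tag{3.4}$$
Also $W(Tz)\le W(z)$ by Lemma 2.4(b). Thus $W(v_n)\le W(x_n)$ in both versions.

Write $z_n=(1-\gamma_n)w_n$ with $w_n\in[x_n,v_n]$, and put $m_n=\frac12\|y_n-p\|^2$ and $a_n=W(x_n)$. Since $W$ is convex, $W_{m_n}(w_n)\le W(w_n)\le a_n$. By (3.4), and by (3.3) on the segment $[w_n,0]$,
$$W(y_n)\le W_{m_n}(z_n)\le a_n-\gamma_nE_n,$$
where
$$E_n=a_n-\|p\|^2-m_ng(0)+(1-m_n)(1-\gamma_n)\|w_n\|^2.$$
The sequence $\{E_n\}$ is bounded. Applying (3.3) once more, we obtain
$$a_{n+1}\le a_n-\lambda\gamma_nE_n-\kappa\lambda(1-\lambda)\|x_n-y_n\|^2.\tag{3.5}$$

In the spirit of Maingé [15], we now examine the indices at which $a_n$ hardly decreases. Suppose that $n_k\to\infty$ and
$$a_{n_k}-a_{n_k+1}<\gamma_{n_k}/k,\quad k\ge1.\tag{3.6}$$
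We claim that
$$\liminf_{k\to\infty}c(x^*,x_{n_k})\ge c(0,p)/\sigma.\tag{3.7}$$

In the proof of this claim, limits are taken along $n=n_k$. From (3.5) and (3.6) we get $\gamma_n>0$, $\limsup E_n\le0$ and $x_n-y_n\to0$. In particular, $d(x_n)\to0$. Both $d(v_n)$ and $\|v_n-Tx_n\|$ are at most $d(x_n)$, and $z_n-v_n\to0$ by (i). Hence $\|y_n-z_n\|=d(z_n)\to0$, and consequently
$$x_n-Tx_n\to0,\qquad w_n-y_n\to0,\qquad a_n-2m_n\to0.$$
For $x\in C$ we have $\|x\|^2=2-g(0)-2c(0,x)$. Using this for $x=p$ and $x=y_n$, we find
$$E_n=2\big[c(0,p)-(1-m_n)\,c(0,y_n)\big]+o(1).$$
Since $c(0,p)>0$ and $0<1-m_n\le1$, it follows that
$$\liminf c(0,x_n)=\liminf c(0,y_n)\ge c(0,p).$$
Together with (2.5), this proves (3.7).

Indices satisfying (3.6) exist. Otherwise there is a $k$ with $a_{n+1}\le a_n-\gamma_n/k$ for all large $n$, which contradicts (ii) and $a_n\ge0$. Thus (3.7) gives an $N$ with $c(x^*,x_N)>0$. Since also $c(0,x^*)>0$, we may restart the sequence at $x_N$ and assume from now on that $p=x^*$. Then (3.7) says that $c(x^*,x_{n_k})\to1$. As $a_n\le2(1-c(x^*,x_n))$, condition (3.6) now implies $a_{n_k}\to0$.

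Finally, let $\varepsilon>0$. By the last implication, there is a $k$ such that
$$a_{n+1}\le a_n-\gamma_n/k\quad\text{whenever }n\ge k\text{ and }a_n\ge\varepsilon.$$
By (ii), $a_n<\varepsilon$ for infinitely many $n$. By (3.5) and (i), $a_{n+1}\le a_n+\varepsilon$ for all large $n$. Induction then gives $a_n<2\varepsilon$ for all large $n$. Hence $\|x_n-x^*\|^2\le a_n\to0$. □

We now show that both bounds in (iii) are sharp. Two observations will be used.

If $\alpha_n\to0$, then a strong limit $x$ of (1.2) must lie in $Fix(T)$. Indeed, $y_n=x_n+(x_{n+1}-x_n)/\lambda\to x$, so $x\in C$. Also $z_n\to Tx\in C$, so $\|y_n-z_n\|=d(z_n)\to0$ and $Tx=x$. Similarly, a strong limit as $t\to0$ of solutions of (1.1) lies in $Fix(T)$.

It is convenient to describe $C$ and $T$ first and then *place the origin at* a point $u$, that is, translate everything by $-u$. In the untranslated coordinates, the point projected in (1.2) is
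$$z_n=\gamma_nu+\alpha_n\beta_nx_n+(1-\alpha_n)Tx_n,\qquad\gamma_n=\alpha_n(1-\beta_n),\tag{3.8}$$
and likewise for (1.1).

**Theorem 3.3.** *Let $r>0$ and $0\le\delta\le\rho$ satisfy $\rho^2\ge r^2+(r-\delta)_+^2$. In $H=\mathbb R\oplus L^2(\mathbb R)$ there are an $r$-prox-regular set $C$ and a nonexpansive mapping $T:H\to H$ such that*
$$T(C)\subset C,\qquad Fix(T)=\{p\},\qquad d(0)=\delta,\qquad\|p\|=\rho,$$
*and the following hold.*

(a) *Arbitrarily close to $p$ there are points $x_0\in C$ with this property: for all $\lambda\in(0,1)$ and all $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ with $\alpha_n\to0$ (and with every $\alpha_n<1$ if $\rho=\delta$), the sequence (1.2) is well defined and does not converge strongly. This also holds with $TP_Cx_n$ in place of $Tx_n$.*

(b) *If $\rho>\delta$, then for all $\beta\in[0,1)$ and $t\in(0,1)$, every solution of (1.1) is at distance at least $\sqrt2\,r$ from $p$. Hence no net of solutions converges strongly as $t\to0$.*

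*Proof.* At $a=\max\{r,\delta\}$, the quantity $a^2+(a-\delta)^2$ is at most $\rho^2$. So we can choose $a\ge\max\{r,\delta\}$ with $a^2+(a-\delta)^2=\rho^2$. Define
$$C=\{(b,f)\in H:b^2+\|f\|^2=a^2\},\qquad T(b,f)=(|b|,Sf),$$
and place the origin at $u=(0,(a-\delta)e_1)$.

The sphere $C$ is $r$-prox-regular. By Lemma 2.6, $T$ is nonexpansive, $T(C)\subset C$, and the only fixed point in $C$ is $p=(a,0)$. Moreover, $d(u)=\delta$ and $\|p-u\|=\rho$. Since $\rho^2-\delta^2=2a(a-\delta)$, we have $u=0$ exactly when $\rho=\delta$.

(a) For $\varepsilon>0$ let
$$x_0=\frac a{\sqrt{1+\varepsilon^2}}\,(1,\varepsilon e_1)\in C.$$
This point tends to $p$ as $\varepsilon\to0$. Write $x_n=(b_n,f_n)$, and suppose that $b_n>0$ and $f_n\ge0$. The three vectors combined in (3.8) have nonnegative components. So $z_n=0$ would require $\gamma_n=1$ and $u=0$, which is excluded. Thus $P_Cz_n=az_n/\|z_n\|$, and
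$$x_{n+1}=A_nx_n+B_nTx_n+D_nu$$
for some numbers $A_n\ge1-\lambda$ and $B_n,D_n\ge0$. The other version of (1.2) has the same form, because $TP_Cx_n$ is a positive multiple of $Tx_n$. It follows that
$$b_{n+1}=(A_n+B_n)b_n>0,\qquad f_{n+1}\ge A_nf_n+B_nSf_n\ge0.$$
In particular, the whole sequence is well defined.

Apply Lemma 2.6 with $\mu_n=B_n/(A_n+B_n)$. Since $S$ is positively homogeneous and preserves order, induction gives $f_n\ge\varepsilon b_n\xi_n\ge0$. Therefore
$$\|f_n\|\ge\tfrac12\varepsilon b_n,\quad\forall n\ge0.$$
So $\{x_n\}$ does not converge strongly to $(a,0)$, its only possible strong limit.

(b) Let $x=(b,f)$ be a solution. A point that has $x$ as a nearest point on the sphere is a multiple of $x$. Hence, for some real $k$,
$$t(1-\beta)u+(1-t)Tx=kx.$$
If $b\ne0$, the first coordinate gives $|k|=1-t$. The second then gives
$$\|t(1-\beta)(a-\delta)e_1+(1-t)Sf\|=(1-t)\|f\|=(1-t)\|Sf\|.$$
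This is impossible, since $a>\delta$, $e_1>0$ and $Sf\ge0$. Hence $b=0$ and $\|x-p\|=\sqrt2\,a\ge\sqrt2\,r$. □

The next example deals with the starting point. It also shows that neither radius can be increased in dimension three.

**Theorem 3.4.** *Let $0\le\delta<r$, $\rho>\sqrt{r^2+(r-\delta)^2}$ and $\lambda\in(0,1)$. Each of the following occurs for some compact $r$-prox-regular set $C\subset\mathbb R^3$ and some rotation $T$ about a line, with $T(C)=C$ and $Fix(T)=\{p\}$.*

(a) *We have $p=0$. There are a point $x_0$ with $d(x_0)=\delta$ and $\|x_0-p\|=\rho$, and a number $\bar\alpha>0$, such that (1.2) is well defined and diverges whenever $0\le\alpha_n\le\bar\alpha$, $\alpha_n\to0$ and $\beta_n\in[0,1]$.*

(b) *We have $d(0)=\delta$ and $\|p\|=\rho$. For $\beta_n=0$ and some $\{\alpha_n\}\subset[0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the sequence (1.2) with $x_0=p$ is well defined and diverges.*

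*Proof.* Assume that $r=1$, and identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Set
$$L=\sqrt{\rho^2-(1-\delta)^2}>1,\qquad a=\frac{L^2+1}{2L},\qquad\ell=L-a>0,$$
and define
$$C=\{(\zeta,h):|\zeta|^2+(h-a)^2=a^2,\ h\le L\},\qquad T(\zeta,h)=(i\zeta,h).$$
Thus $C$ is a sphere with a cap removed. Its rim $\{h=L\}\cap C$ has radius $\sqrt{a^2-\ell^2}=1$. The only fixed point in $C$ is $p=(0,0)$.

First, we describe the projection. If $\zeta\ne0$, every nearest point to $(\zeta,h)$ lies on the meridian of $C$ in the direction of $\zeta$. On this meridian, the distance to $(\zeta,h)$ increases strictly with the angle between the two points as seen from the centre $(0,a)$. So the nearest point is unique, and
$$P_C(\zeta,h)=(\zeta/|\zeta|,L)\quad\text{if }\zeta\ne0\text{ and }h-a\ge\ell|\zeta|.\tag{3.9}$$
As $C$ is compact, $P_C$ is continuous off the axis. A point $(0,h)$ has the unique nearest point $p$ if $h<a$. If $h\ge a$, the rim points are among its nearest points, so its distance to $C$ is at least $1$. By Lemma 2.1, $C$ is $1$-prox-regular.

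Let $v=(1-\delta,L)$. Then $P_Cv=(1,L)$, $d(v)=\delta$ and $\|v-p\|=\rho$.

Next, we construct a region from which the iterates cannot escape. Choose $k$ with $|1-\lambda+i\lambda|<k<1$, and put
$$D=\{(\zeta,h):\lambda/2\le|\zeta|\le k,\ |h-L|\le\ell(1-k)\},\qquad D'=D\cup\{v,P_Cv\}.$$
Every $x=(\zeta,h)\in D'$ satisfies the conditions in (3.9). Hence
$$(1-\lambda)x+\lambda P_CTx=\Big(\big((1-\lambda)|\zeta|+i\lambda\big)\frac\zeta{|\zeta|},\ L+(1-\lambda)(h-L)\Big),$$
which is an interior point of $D$. By compactness and continuity, there is an $\varepsilon>0$ such that
$$(1-\lambda)x+\lambda P_Cz\in D\quad\text{whenever }\operatorname{dist}(x,D')\le\varepsilon\text{ and }\|z-Tx\|\le\varepsilon.$$
By (3.8), there is therefore an $\bar\alpha\in(0,1)$ such that, with the origin placed at $p$ or at $v$,
$$\operatorname{dist}(x_n,D')\le\varepsilon\ \text{ and }\ \alpha_n\le\bar\alpha\quad\Longrightarrow\quad x_{n+1}\in D.\tag{3.10}$$
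The compact set $D$ does not contain $p$. So if $\alpha_n\to0$, a sequence (1.2) that eventually stays in $D$ diverges.

For (a), place the origin at $p$, take $x_0=v$, and apply (3.10).

For (b), place the origin at $v$, and take $x_0=p$, $\beta_n=0$, and $\alpha_n=1$ for $n<N$. Then $z_n=v$ for $n<N$, so
$$\|x_N-P_Cv\|=(1-\lambda)^N\|p-P_Cv\|\le\varepsilon$$
if $N\ge1$ is large enough. Take $\alpha_n=\bar\alpha/n$ for $n\ge N$ and apply (3.10). □

The strict inequality for $\rho$ is needed in part (a). Indeed, if $c(x_0,p)=0$, $c(0,p)>0$ and $\gamma_0>0$, then Lemma 2.4 gives $c(x_1,p)>0$, and Theorem 3.2 applies from $x_1$ on.

We conclude by showing that prox-regularity itself is necessary.

**Corollary 3.5.** *Let $C$ be a nonempty closed subset of a real Hilbert space, and let $r>0$. The following are equivalent.*

(a) *$C$ is $r$-prox-regular.*

(b) *Wherever the origin is placed, the sequence (1.2) is well defined and converges strongly to a minimum-norm element of $Fix(T)$ whenever $T:C\to C$ is nonexpansive (and extended nonexpansively), the parameters are as in Theorem 3.2, $x_0\in C$, and some $p\in Fix(T)$ satisfies*
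$$\|p\|<r,\qquad\|x_0-p\|<\sqrt2\,r.$$

*In general, (a) no longer implies (b) if $\|p\|<r$ is replaced by $\|p\|\le r$, or if $\sqrt2$ is replaced by a larger constant.*

*Proof.* We have $R(0)\ge r$, and $R(x_0)=\sqrt2\,r$ for $x_0\in C$. So (a) implies (b) by Theorem 3.2. The last assertion follows from Theorem 3.3 with $\delta=\rho=r$ and from Theorem 3.4(a) with $\delta=0$.

Suppose that (2.1) fails for some $z,y,x$, and let $\nu=(z-y)/\|z-y\|$. There is an $s\in(0,r)$ with $2s\langle\nu,x-y\rangle>\|x-y\|^2$, that is,
$$\|y+s\nu-x\|<s.$$
Place the origin at $y+s\nu$. Take $T=I$, $x_0=p=y$, and parameters as in Theorem 3.2 with $s\alpha_n<\|z-y\|$ for all $n$. If $x_n=y$, then $z_n=y+\gamma_ns\nu$ lies on the segment $[y,z)$, so $y$ is its unique nearest point. Hence $x_n=y$ for all $n$. But the fixed point $x$ is closer to the origin than $y$, so (b) fails. □

## References

[1] E. Asplund, *Čebyšev sets in Hilbert space*, Trans. Amer. Math. Soc. **144** (1969), 235–240.

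[2] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491 (2026).

[3] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.

[4] F. H. Clarke, R. J. Stern and P. R. Wolenski, *Proximal smoothness and the lower-$C^2$ property*, J. Convex Anal. **2** (1995), 117–144.

[5] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. **93** (1959), 418–491.

[6] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[7] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.

[8] K. Goebel and R. Schöneberg, *Moons, bridges, birds … and nonexpansive mappings in Hilbert space*, Bull. Austral. Math. Soc. **17** (1977), 463–466.

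[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[10] R. Hesse and D. R. Luke, *Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems*, SIAM J. Optim. **23** (2013), 2397–2419.

[11] Y. Kimura and K. Satô, *Halpern iteration for strongly quasinonexpansive mappings on a geodesic space with curvature bounded above by one*, Fixed Point Theory Appl. **2013** (2013), Article 7.

[12] M. Li, Y. Yao, Y.-C. Liou and S. M. Kang, *Algorithms construction for nonexpansive mappings in Hilbert spaces*, J. Nonlinear Convex Anal. **11** (2010), 35–43.

[13] D. R. Luke, N. H. Thao and M. K. Tam, *Quantitative convergence analysis of iterated expansive, set-valued mappings*, Math. Oper. Res. **43** (2018), 1143–1176.

[14] A. Lytchak, *On the geometry of subsets of positive reach*, Manuscripta Math. **115** (2004), 199–205.

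[15] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[16] B. Piątek, *Halpern iteration in CAT($\kappa$) spaces*, Acta Math. Sin. (Engl. Ser.) **27** (2011), 635–646.

[17] R. A. Poliquin, R. T. Rockafellar and L. Thibault, *Local differentiability of distance functions*, Trans. Amer. Math. Soc. **352** (2000), 5231–5249.

[18] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. **58** (1992), 486–491.
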